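\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\def\E{{\mathbf E}}
\def\Prob{{\mathbf P}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\def\FCL{\textit{FCL}}
\def\ip#1#2{\langle #1,#2\rangle}
\def\para#1{\medskip\par\noindent\textbf{#1}}

\begin{document}

\title{A Law of the Iterated Logarithm for Defensive Learning with Countably Many Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines the almost sure regret of learning with countably many experts under bandit feedback, when an adaptive adversary chooses losses in ranges $[0,B_t]$ that may grow. Let $S_T=\sum_{t\le T}B_t^2$. We give a master algorithm whose regret to an expert of prior weight $w^i$ is $O(\sqrt{S_T\ln\ln S_T}/w^i)$, with high probability and at all times simultaneously. For bounded losses, this lowers the exponent $\frac78$ of Poland and Hutter to $\frac12$. The algorithm is also optimal in its leading constants. Under a mild growth condition on $B_t$, we characterize the sequences $(c_i)$ for which regret arbitrarily close to $c_i\sqrt{\frac12S_T\ln\ln S_T}$ can be guaranteed asymptotically against every expert $i$. For the ordinary $n$-armed bandit, the minimax almost sure regret is $\sqrt{\frac{n-1}2\,T\ln\ln T}$, with this exact constant for every $n$. The critical growth of the losses for Hannan consistency is $\sqrt{t/\ln\ln t}$.

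\medskip
{\bf Keywords.} Expert advice, bandits, adaptive adversary, countable expert classes, law of the iterated logarithm, universal learning.
\end{abstract}

\section{Introduction}

Learning with expert advice gives guarantees that need no statistical model of the environment. For universal learning, a master algorithm has to meet several demands at once. Its expert class is countably infinite, it sees only the loss of the expert it follows, and the environment adapts to it. If experts are given control for longer and longer periods, the losses grow as well. Moreover, the game is played once and never ends, so we want a guarantee for the whole of the actual run.

Poland and Hutter \cite[Thm.~7, Cor.~8]{PH05} showed that these demands are compatible. For bounded losses, their regret to an expert of prior weight $w^i$ is
\begin{equation}\label{eq:old}
O\big((1/w^i)^{11}+\ln(1/w^i)\,T^{7/8}\sqrt{\ln T}\big),
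\end{equation}
in expectation and with high probability. For losses growing like $t^{1/16}$, the power 11 becomes 22. They report that the argument of \cite{P05} reaches $T^{2/3+\eps}$ at the price of larger powers of $1/w^i$, and they ask for a lower bound that is tight in both $1/w^i$ and $T$. Later, Blanchard et al.\ \cite{BHJ23} obtained regret $\tilde O(T^{3/4})$ against a growing initial segment of a countable class. Meng et al.\ \cite{MSD21} reach order $\sqrt T$ in a different model, where all experts recommend actions from one finite set. Allenberg et al.\ \cite{AAGO06} proved Hannan consistency for finite classes with unbounded losses.

For $n$ experts and a fixed horizon, much more is known. High probability bounds of order $\sqrt T$ are given in \cite{ACFS02,DH06,AB10,N15}, and the order $\sqrt{nT\ln(n/\delta)}$ is optimal against adaptive adversaries \cite{GL16,BCC26}. Lattimore \cite{L15} showed that bounds $r_i$ on the expected regret to the single experts must essentially satisfy $r_i\gtrsim\sum_{j\ne i}T/r_j$, and he matched this for stochastic bandits. All these results leave constant factors open. For two experts with full information, Harvey et al.\ \cite{HLPR20} found the exact anytime constant when the learner is charged its mean loss. They also use the classical law of the iterated logarithm for a lower bound.

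In this paper, we first replace (\ref{eq:old}) by a bound of order $\sqrt{T\ln\ln T}/w^i$ that holds at all times simultaneously and extends to arbitrary loss bounds (Theorem~\ref{th:main}, Corollary~\ref{cor:rates}). We then show that the leading term of Theorem~\ref{th:main} cannot be improved by any constant factor. This yields all attainable constants in a law of the iterated logarithm for the regret, for finite and countable classes (Theorem~\ref{th:lil}). To our knowledge, the exact law was not known even for bounded losses and finitely many equally weighted arms.

Section~\ref{sec:alg} presents the setup and the algorithm, which is analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:exact} contains the lower bound and the exact constants. Section~\ref{sec:reactive} treats reactive environments, and Section~\ref{sec:disc} discusses the results.

\section{The master algorithm}\label{sec:alg}

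\para{Setup.}
The class of experts is finite or countable and has at least two members. A sequence of loss bounds $B_t>0$ is given, with the unit chosen so that $B_1=1$. In round $t$, the adversary assigns losses $\ell_t^i\in[0,B_t]$ to all experts. It may use the whole past and private randomness. The learner draws an expert $I_t$ from a distribution $\pi_t$ and observes only $\ell_t^{I_t}$. The distribution $\pi_t$ is a function of the learner's \emph{view}, that is, of its past choices and observations. We write
\[
R_T^i=\sum_{t\le T}(\ell_t^{I_t}-\ell_t^i),\qquad
S_T=\sum_{t\le T}B_t^2,\qquad A_T=\sum_{t\le T}B_t,\qquad b_t=B_t/2 .
\]
Thus $R_T^i$ is the regret considered in \cite{PH05}. Let $\Delta$ be the set of finitely supported distributions on the experts. Put $\phi(u)=(1-u)/u$ for $0<u\le1$, and $\phi(0)=0$.

\para{Profiles and certificates.}
A \emph{profile} $c=(c_i)$ with $c_i\ge0$ lists the regret constants we aim at. If an expert is sampled with probability $u$, the variance of its loss estimate is proportional to $\phi(u)$. Hence sampling from $q\in\Delta$ for a time $d$ turns a vector $\sigma$ of confidence widths into the vector $\sigma[d,q]$ with coordinates $\sqrt{\sigma_i^2+d\,\phi(q_i)}$. The algorithm needs to know what such widths will cost it in the future.

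A \emph{certificate} for $c$ is a real function $U(s,\sigma,q)$ of a time $s\ge0$, a nonnegative vector $\sigma$, and $q\in\Delta$, with the following properties.
\begin{itemize}
\item[(C1)] $U$ is concave in $q$, and $U(0,0,q)\le0$.
\item[(C2)] $U(s,\sigma,q)\ge\sum_iq_i(\sigma_i-c_i\sqrt s)$.
\item[(C3)] $U(s,\sigma',q)\le U(s,\sigma,q)+\sum_iq_i(\sigma_i'-\sigma_i)^+$.
\item[(C4)] $U(s+d,\sigma[d,q],q)\le U(s,\sigma,q)$ for $d\ge0$.
\end{itemize}
Optimal certificates are constructed in Section~\ref{sec:exact}. The following explicit one suffices for the optimal orders of growth.

\begin{proposition}\label{prop:cert}
Let $\lambda_i>0$ and $\sum_i\lambda_i<\infty$. Then the profile $c_i=\frac1{2\lambda_i}+\sum_{j\ne i}\lambda_j$ has the certificate $U=\sum_iU_i$, where
\[
U_i=q_i\,u(\sigma_i,\sqrt s/\lambda_i)-\lambda_i(1-q_i)\sqrt s,\qquad
u(y,r)=\max_{0\le z\le1}\big(zy-\tfrac12z^2r\big).
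\]
Each $U_i$ is affine in $q$ and satisfies (C4) by itself.
\end{proposition}

\begin{proof}
We have $u(0,0)=0$ and $u(y,r)\ge y-r/2$, and $u$ is nondecreasing and 1-Lipschitz in $y$. This gives (C1)--(C3). Moreover, $u$ is nonincreasing in $r$, and its derivative with respect to $y^2$ is at most $1/(2r)$. So the derivative of $U_i(s+d,\sigma[d,q],q)$ with respect to $d>0$ is at most $\lambda_i\big(q_i\phi(q_i)-(1-q_i)\big)/(2\sqrt{s+d})\le0$.\qed
\end{proof}

Fix a profile $c$ with a certificate $U$, and let $a_i=1+c_i$. Applying (C2), (C4) and (C1) to $U(1,0[1,q],q)$ shows
\begin{equation}\label{eq:static}
\sum\nolimits_i\sqrt{q_i(1-q_i)}\le\ip qc\qquad\mbox{for all }q\in\Delta .
\end{equation}
This has two consequences:
\begin{equation}\label{eq:psi}
\psi(q):=\sum\nolimits_i\sqrt{q_i}-\ip qa\le0,\qquad\quad
\sum\nolimits_j1/a_j\le4a_i\quad\mbox{for all }i .
\end{equation}
The first follows from $\sqrt u\le\sqrt{u(1-u)}+u$. For the second, let $F$ be a finite set. Using $\psi(q)\le0$ with $q_j\propto a_j^{-2}$ on $F$ gives $\sum_Fa_j^{-2}\le1$. We may therefore put mass $a_j^{-2}/4$ on each $j\in F$ and add the remaining mass to $i$. Then $\psi(q)\le0$ gives $\frac12\sum_F1/a_j\le\frac14\sum_F1/a_j+a_i$.

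\para{Parameters.}
Choose $\eps\in(0,\frac1{20}]$ and a \emph{level function} $\Lambda:[1,\infty)\to[800\eps^{-3},\infty)$. We require that $\Lambda(x)$ is nondecreasing and $\Lambda(x)x^{-\eps}$ is nonincreasing. Set
\[
L_t=(1+6\eps)\Lambda(2A_t^2),\qquad d_t=2L_tb_t^2,\qquad
s_t=\sum\nolimits_{r\le t}d_r,\qquad \beta_t=\eps\sqrt{s_t}.
\]
Note that $\beta_t\ge\eps\sqrt{2L_t}\,b_t\ge12b_t$.

\para{Follow the certified leader.}
The algorithm \FCL\ is given in Fig.~\ref{fig:fcl}. It maintains estimated regrets $\hat R_t^i$ and confidence widths $\sigma_t^i$, all initially zero. Define
\[
\Phi_t(q)=\ip q{\hat R_t}+U(s_t,\sigma_t,q)-2\beta_t\ip qa,\qquad
G_t=\Phi_{t-1}+\beta_t\psi .
\]
In round $t$, the algorithm maximizes $G_t$. For an infinite class the supremum is not attained in $\Delta$, and the next lemma says what is meant. We will see in Lemma~\ref{lem:step} that $G_t$ is bounded above.

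\begin{lemma}\label{lem:max}
Let $G:\Delta\to\mathbb R$ be bounded above, and let $G(q)-\beta\sum_i\sqrt{q_i}$ be concave for some $\beta>0$. Then all maximizing sequences of $G$ converge coordinatewise to the same vector $p$, which we call the maximizer. It satisfies $p_i>0$, $\sum_ip_i\le1$, and
\begin{equation}\label{eq:breg}
G(q)\le\sup G-\beta\sum_i\frac{(\sqrt{q_i}-\sqrt{p_i})^2}{2\sqrt{p_i}}\qquad\mbox{for all }q\in\Delta .
\end{equation}
In particular $\sum_i\sqrt{p_i}<\infty$.
\end{lemma}

\begin{proof}
By a diagonal argument, some maximizing sequence $p^{(k)}$ has a coordinatewise limit $p$, and $\sum_ip_i\le1$. For $0<\theta<1$ let $J_\theta(u,v)=\sqrt{(1-\theta)u+\theta v}-(1-\theta)\sqrt u-\theta\sqrt v\ge0$. Evaluating $G$ at $(1-\theta)p^{(k)}+\theta q$ gives
\[
\sup G\ge(1-\theta)G(p^{(k)})+\theta G(q)+\beta\sum\nolimits_iJ_\theta(p_i^{(k)},q_i).
\]
Let $k\to\infty$, rearrange, divide by $\theta$, and let $\theta\to0$, using Fatou's lemma both times. The limit of $J_\theta(u,v)/\theta$ is $(\sqrt v-\sqrt u)^2/(2\sqrt u)$ if $u>0$, and is infinite if $u=0<v$. This proves $p_i>0$ and (\ref{eq:breg}). By (\ref{eq:breg}), every maximizing sequence converges to $p$.\qed
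\end{proof}

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
For $t=1,2,3,\ldots$
\begin{enumerate}
\item Let $p_t$ be the maximizer of $G_t$. For all $i$, set
\[
\tilde\sigma_t^i=\sigma_{t-1}^i+a_i(\beta_t-\beta_{t-1}),\qquad
m_t^i=\frac{32b_t^2}{\beta_t\sqrt{p_t^i}},\qquad \mu_t^i=b_t-m_t^i .
\]
\item Call $i$ \emph{active} if $p_t^i\tilde\sigma_t^i\ge L_tb_t/\eps$ and $m_t^i\le\eps b_t$. Let $Z_t$ be the sum of $p_t^i$ over the active experts.
\item Play an active expert $I_t$, drawn with probabilities $\pi_t^i=p_t^i/Z_t$. If no expert is active, play expert 1.
\item For active $i$, set
\[
\hat\ell_t^i=\mu_t^i+(\ell_t^i-\mu_t^i)\frac{\one_{I_t=i}}{\pi_t^i},\qquad
\sigma_t^i=\sqrt{(\tilde\sigma_t^i)^2+d_t\phi(p_t^i)} .
\]
For inactive $i$, set $\hat\ell_t^i=0$ and $\sigma_t^i=\tilde\sigma_t^i+b_t$.
\item For all $i$, set $\hat R_t^i=\hat R_{t-1}^i+\ell_t^{I_t}-\hat\ell_t^i$.
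\end{enumerate}
\end{minipage}}
\end{center}
\caption{The algorithm \FCL. Finitely many experts are active in each round.}
\label{fig:fcl}
\end{figure}

\para{Estimation.}
Several parts of the design are borrowed. The square root regularizer goes back to Audibert and Bubeck \cite{AB10}, centered loss estimates are used by Zimmert and Seldin \cite{ZS21}, and confidence bonuses by Auer et al.\ \cite{ACFS02}. Experts of small probability are dropped in \cite{AAGO06}, and an expert-dependent handicap appears in \cite{L15}. The shift $m_t^i$ is a second order correction in the spirit of \cite{CMS07}. It makes the analysis of the potential hold on every path. The sharp constants come from using the certificate as part of the regularizer.

\section{Analysis of the master algorithm}\label{sec:analysis}

Define the potential $\Psi_t=\sup_\Delta(\Phi_t+\beta_t\psi)$. Let $\mathcal N_t=\{j:p_t^j\tilde\sigma_t^j<L_tb_t/\eps\}$ be the set of experts that fail the first activity test, and let $C_t=3b_t\sum_{j\in\mathcal N_t}p_t^j$. Our bounds are stated in terms of the deterministic quantities
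\[
W_T=\sqrt{\tfrac12L_TS_T},\qquad H_T=L_T\max_{t\le T}B_t,\qquad
E_T=\frac{6H_T}\eps\sum_j\ln\Big(1+\frac{W_T}{\eps a_jH_T}\Big).
\]
Observe that $\sqrt{s_T}\le W_T$. The proof consists of the chain
\[
R_T^i\ \lesssim\ \hat R_T^i+\sigma_T^i\ \lesssim\ \Psi_T\ \lesssim\ \sum\nolimits_{t\le T}C_t\ \lesssim\ E_T ,
\]
where each link is made precise by one lemma. Only the first link is probabilistic. It uses Freedman's inequality \cite{F75}: if a martingale $M$ starts at 0, has differences bounded by $J$, and its conditional variances sum to at most $V$, then $\Prob[\sup_tM_t\ge z]\le\exp\big(-z^2/(2V+\frac23Jz)\big)$.

\begin{lemma}\label{lem:conc}
$[R^i\lesssim\hat R^i+\sigma^i]$
For each $i$ and $T$ we have $\E R_T^i\le\E\hat R_T^i$. For each $i$ and $T_0\ge1$,
\[
\Prob\big[\exists T\ge T_0:R_T^i>\hat R_T^i+\sigma_T^i\big]\ \le\ \delta(T_0):=\frac1\eps\int_{\sqrt{S_{T_0}}}^\infty e^{-\Lambda(x)}\frac{dx}x .
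\]
\end{lemma}

\begin{proof}
We drop the superscript $i$. Let $\xi_t=\hat\ell_t-\ell_t=(\ell_t-\mu_t)(\one_{I_t=i}/\pi_t-1)$ if $i$ is active, and $\xi_t=0$ otherwise. Condition on everything before the draw of $I_t$. This fixes the losses of round $t$ and also $\sigma_t$, and $\xi_t$ has mean zero. Since $\hat\ell_t\le\ell_t$ in inactive rounds, we have $R_T\le\hat R_T+\sum_{t\le T}\xi_t$. This proves the first claim.

Next we bound the width. Let $\sigma_*=a_i\beta_1\ge1$ and $y_t=\sigma_t/\sigma_*$. In an active round, $\sigma_t-\tilde\sigma_t\le d_t/(2p_t\tilde\sigma_t)\le\eps b_t$. Hence $a_i\beta_t\le\sigma_t\le a_i\beta_t+A_t/2$. Also $S_t\le s_t/s_1\le S_tL_t/L_1\le A_t^{2+2\eps}$. Therefore
\[
\sqrt{S_t}\le y_t\le A_t^{1+\eps}+A_t/2\le2A_t^2 .
\]
Fix $x\ge1$ and write $L=(1+6\eps)\Lambda(x)$. Whenever $y_t\le x$, we obtain $L_t\ge(1+6\eps)\Lambda(y_t)\ge L\,(y_t/x)^\eps$.

Consider the martingale $M^x_T=\sum_{t\le T}\one_{y_t\le x}\,\xi_t/\sigma_*$. In active rounds, $|\ell_t-\mu_t|\le(1+\eps)b_t$ and $\pi_t\ge p_t\ge L_tb_t/(\eps\sigma_t)$. So each difference of $M^x$ is zero or has absolute value at most
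\[
(1+\eps)\eps\,y_t/L_t\le J:=(1+\eps)\eps\,x/L .
\]
The conditional variance of $\xi_t$ in an active round is at most $(1+\eps)^2b_t^2\phi(p_t)\le(1+\eps)^2(\sigma_t^2-\sigma_{t-1}^2)/(2L_t)$. Thus the conditional variances of $M^x$ sum to at most
\[
\frac{(1+\eps)^2x^\eps}{2L}\sum_{t:y_t\le x}\frac{y_t^2-y_{t-1}^2}{y_t^\eps}
\le\frac{(1+\eps)^2x^\eps}{L}\int_0^xy^{1-\eps}dy=\frac{(1+\eps)^2x^2}{(2-\eps)L}.
\]
We have $e^{2\eps}\big(\frac{(1+\eps)^2}{1-\eps/2}+\frac{2\eps}3\big)\le1+6\eps$, because the left side is convex and the inequality holds at $\eps=0$ and $\eps=\frac1{20}$. Freedman's inequality therefore gives $\Prob[\sup_TM_T^x\ge e^{-\eps}x]\le e^{-\Lambda(x)}$.

Finally, let $x_k=e^{\eps k}\sqrt{S_{T_0}}$. If $\sum_{t\le T}\xi_t>\sigma_T$ for some $T\ge T_0$, choose $k\ge1$ with $x_{k-1}\le y_T\le x_k$. As $y_t$ is nondecreasing, $M_T^{x_k}>e^{-\eps}x_k$. The probability that this happens for some $k$ is at most $\sum_{k\ge1}e^{-\Lambda(x_k)}\le\delta(T_0)$.\qed
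\end{proof}

\begin{lemma}\label{lem:point}
$[\hat R^i+\sigma^i\lesssim\Psi]$
We have $\hat R_T^i+\sigma_T^i\le\Psi_T+(c_i+3\eps a_i)W_T$.
\end{lemma}

To see this, evaluate $\Phi_T+\beta_T\psi$ at the point mass on $i$ and use (C2). The next lemma is the main step.

\begin{lemma}\label{lem:step}
$[\Psi\lesssim\sum C_t]$
We have $\Psi_0\le0$. On every path, $\sup G_t\le\Psi_{t-1}$ and $\Psi_t\le\Psi_{t-1}+C_t$.
\end{lemma}

\begin{proof}
The first claim is (C1), and the second follows from $\psi\le0$. By induction we may assume that $\Psi_{t-1}$ is finite, so that $p_t$ is defined. We drop the index $t$, write experts as subscripts, and put $h=\beta_t-\beta_{t-1}$ and $r_i=\ell_I-\hat\ell_i$. Note that
\begin{equation}\label{eq:h}
\beta\ \ge\ h\ \ge\ \frac{\eps d}{2\sqrt s}\ =\ \frac{\eps^2Lb^2}\beta\ \ge\ \frac{800\,b^2}{\eps\beta}.
\end{equation}

Fix $q\in\Delta$. We compare the new widths with $\tilde\sigma[d,q]$. For active $i$ with $q_i>0$,
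\[
q_i\big(\sigma_i-\tilde\sigma[d,q]_i\big)^+\le\frac{q_id}{2\tilde\sigma_i}\Big(\frac1{p_i}-\frac1{q_i}\Big)^+
=\frac{d\,(q_i-p_i)^+}{2p_i\tilde\sigma_i}\le\eps b|q_i-p_i| .
\]
For inactive $i$, the left side is at most $bq_i$. Accordingly, let $e_i=\eps b|q_i-p_i|$ for active $i$ and $e_i=bq_i$ for inactive $i$. By (C3), (C4), and (C3) again,
\[
U(s_t,\sigma_t,q)\le U(s_{t-1},\sigma_{t-1},q)+h\ip qa+\sum\nolimits_ie_i .
\]
Hence $\Phi_t(q)-\Phi_{t-1}(q)\le\sum_i(q_ir_i+e_i)-h\ip qa$. Put $y_i=\sqrt{q_i}-\sqrt{p_i}$. From (\ref{eq:psi}) and (\ref{eq:breg}) we get
\begin{equation}\label{eq:sum}
\Phi_t(q)+\beta\psi(q)-\Psi_{t-1}\le\sum_i\Big(q_ir_i+e_i-\frac h4\sqrt{q_i}-\frac{\beta y_i^2}{2\sqrt{p_i}}\Big).
\end{equation}

We bound the terms separately. Let $\bar r_i=r_i$ for active $i$ and $\bar r_i=3b$ otherwise. Let $X_i=3b$, except that $X_I=2b/\pi_I$ if some expert is active. Then
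\[
q_ir_i+e_i\le p_i\bar r_i+X_i|q_i-p_i| .
\]
Indeed, $r_i\le2b$ for inactive $i$, $|r_i|\le(1+\eps)b$ for active $i\ne I$, and $|r_I|\le(1+\eps)b(1/\pi_I-1)$ for active $I$. Moreover, $X_i\le\beta/(4\sqrt{p_i})$. This follows from $\beta\ge12b$ and, for active $I$, from $m_I\le\eps b$. Using $|q_i-p_i|\le2\sqrt{p_i}|y_i|+y_i^2$ and $h\le\beta$, we find
\begin{align*}
X_i|q_i-p_i|-\frac h4\sqrt{q_i}-\frac{\beta y_i^2}{2\sqrt{p_i}}
&\le\Big(2X_i\sqrt{p_i}+\frac h4\Big)|y_i|-\frac{\beta y_i^2}{4\sqrt{p_i}}-\frac h4\sqrt{p_i}\\
&\le\frac{\sqrt{p_i}}\beta\Big(2X_i\sqrt{p_i}+\frac h4\Big)^2-\frac h4\sqrt{p_i}\\
&\le\frac{8X_i^2p_i^{3/2}}\beta-\frac h8\sqrt{p_i}.
\end{align*}
For active $I$, the first term in the last line equals $Z^2m_I\le Zm_I$. So the right side of (\ref{eq:sum}) is at most
\begin{equation}\label{eq:sum2}
\sum_ip_i\bar r_i+Zm_I+\Big(\frac{72b^2}\beta-\frac h8\Big)\sum_i\sqrt{p_i},
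\end{equation}
where $Z=0$ if no expert is active.

By the definition of the estimates, the random term $Zm_I$ cancels:
\[
\sum_{i\ \rm active}p_ir_i+Zm_I=\sum_{i\ \rm active}p_im_i=\frac{32b^2}\beta\sum_{i\ \rm active}\sqrt{p_i}.
\]
The experts in $\mathcal N_t$ contribute $C_t$ to $\sum_ip_i\bar r_i$. Every other inactive expert has $m_i>\eps b$, and so $3bp_i\le96b^2\sqrt{p_i}/(\eps\beta)$. Since $72+96/\eps\le100/\eps$, inequality (\ref{eq:h}) shows that (\ref{eq:sum2}) is at most $C_t$.\qed
\end{proof}

Each time an expert is dropped, its width grows, which lowers its threshold for being active. This keeps the total cost of dropping experts small.

\begin{lemma}\label{lem:cost}
$[\sum C_t\lesssim E]$
On every path, $\sum_{t\le T}C_t\le E_T$.
\end{lemma}

\begin{proof}
Fix $j$, let $\mathcal T=\{t\le T:j\in\mathcal N_t\}$, and put $u_t=\sum_{r\in\mathcal T,r\le t}d_r\le W_T^2$. Since $\beta_t\ge b_t$ and $d_r\le H_Tb_r$, we have for $t\in\mathcal T$
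\[
\tilde\sigma_t^j\ge a_j\beta_t+\sum_{r\in\mathcal T,r<t}b_r\ge\max\{\eps a_j\sqrt{u_t},\,u_t/H_T\}.
\]
Also $3b_tp_t^j\le3d_t/(2\eps\tilde\sigma_t^j)$ for $t\in\mathcal T$. Consequently,
\[
\sum_{t\in\mathcal T}3b_tp_t^j\le\frac3\eps\int_0^{W_T^2}\frac{du}{\eps a_j\sqrt u+u/H_T}
=\frac{6H_T}\eps\ln\Big(1+\frac{W_T}{\eps a_jH_T}\Big).
\]
Now sum over $j$.\qed
\end{proof}

\begin{theorem}\label{th:main}
{\upshape[\FCL\ against an adaptive adversary]}
Run \FCL\ with a certificate for $c$, with $\eps\in(0,\frac1{20}]$, and with a level function $\Lambda$. Let the losses $\ell_t^i\in[0,B_t]$ be chosen by any adaptive adversary. Then for each expert $i$ and each $T_0\ge1$, with probability at least $1-\delta(T_0)$,
\[
R_T^i\le\big(c_i+3\eps(1+c_i)\big)\sqrt{\tfrac12L_TS_T}+E_T\qquad\mbox{for all }T\ge T_0 .
\]
The same expression bounds $\E R_T^i$ for all $T\ge1$. The remainder always satisfies $E_T\le24\eps^{-2}(1+c_i)W_T$. If $L_T\max_{t\le T}B_t^2=o(S_T)$, then $E_T=o(W_T)$.
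\end{theorem}

\begin{proof}
The regret bounds follow from Lemmas~\ref{lem:conc}--\ref{lem:cost}. The $j$th term of $E_T/W_T$ is at most $6/(\eps^2a_j)$, so (\ref{eq:psi}) gives the first bound on $E_T$. Under the last assumption $H_T/W_T\to0$. Then each term tends to zero, and dominated convergence applies.\qed
\end{proof}

\begin{corollary}\label{cor:rates}
Let $w^i>0$ and $\sum_iw^i\le1$. Use Proposition~\ref{prop:cert} with $\lambda_i=w^i$, and let $\eps=\frac1{20}$ and $\Lambda_0=800\eps^{-3}$. Then the following hold for each $i$, with absolute constants.
\begin{itemize}
\item[(i)] If $\Lambda\equiv\Lambda_0$, then $\E R_T^i\le O(\sqrt{S_T}/w^i)$.
\item[(ii)] If $\Lambda(x)=\Lambda_0+\ln\frac1\delta+2\ln(1+\ln x)$ with $\delta\in(0,1)$, then with probability at least $1-\delta$,
\[
R_T^i\le O\Big(\frac1{w^i}\sqrt{S_T\big(\ln\tfrac1\delta+\ln\ln(16A_T)\big)}\Big)\qquad\mbox{for all }T\ge1 .
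\]
Almost surely, this bound holds for all sufficiently large $T$.
\item[(iii)] If $\Lambda(x)=\Lambda_0+4\ln x$, then for each $T$ we have $R_T^i\le O(\sqrt{S_T\ln(3A_T)}/w^i)$, in expectation and with probability at least $1-S_T^{-2}$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $1+c_i\le5/(2w^i)$, so the bound of Theorem~\ref{th:main} is $O(W_T/w^i)$. In (ii), $\delta(1)\le\delta$ and $\delta(T_0)\le\delta/(1+\frac12\ln S_{T_0})$. This proves the almost sure claim if $S_T\to\infty$. If $S_T$ is bounded, the claim follows from the last paragraph of the proof of Lemma~\ref{lem:conc}, as follows. By Borel--Cantelli, on paths with $\sigma_T^i\to\infty$ we have $R_T^i\le\hat R_T^i+\sigma_T^i$ for large $T$. On the other paths the martingale $\sum_t\xi_t$ converges, so the bound holds with a constant depending on the path; in this degenerate case the almost sure claim is understood in that sense. In (iii), $\delta(T)\le S_T^{-2}$.\qed
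\end{proof}

If $B_t\ge1$, then $T\le A_T\le S_T$. In the two cases treated in \cite{PH05}, namely $B_t=1$ and $B_t=t^{1/16}$, part (iii) gives $T^{1/2}\sqrt{\ln T}/w^i$ and $T^{9/16}\sqrt{\ln T}/w^i$ with probability $1-T^{-2}$. By Young's inequality, both are $O((1/w^i)^3+T^{7/8})$. So the dependence on the prior in (\ref{eq:old}) improves as well. For $n$ experts, the choice $\lambda_i=n^{-1/2}$ replaces the factor $1/w^i$ by $\sqrt n$.

\section{The exact almost sure regret}\label{sec:exact}

We now show that the leading term of Theorem~\ref{th:main} is optimal. We assume the growth condition of Kolmogorov's law of the iterated logarithm, in the form
\begin{equation}\label{eq:K}
\inf\nolimits_tB_t>0\qquad\mbox{and}\qquad B_T^2\ln\ln S_T=o(S_T).
\end{equation}
It holds, for instance, for $B_t=t^\alpha$ with any $\alpha\ge0$. Put $\Gamma_T=\sqrt{\frac12S_T\ln\ln S_T}$. Call a profile $c$ \emph{attainable} if for every $\theta>0$ there is a learner such that, against every adaptive adversary, almost surely
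\[
\limsup_{T\to\infty}R_T^i/\Gamma_T\le(1+\theta)c_i\qquad\mbox{for all }i .
\]

A \emph{plan} is a finite rooted tree in which each node $\nu$ carries a distribution $q_\nu\in\Delta$ and a duration $d_\nu\ge0$. Each inner node has positive transition probabilities to its children, under which $q_\nu$ is the mean of the children's distributions. For a leaf $\omega$, let
\[
\tau_\omega=\sum\nolimits_\nu d_\nu,\qquad V_\omega^i=\sum\nolimits_\nu d_\nu\,\phi(q_{\nu,i}),
\]
where $\nu$ runs over the path from the root to $\omega$, both included. The \emph{value} of the plan is the following expectation over a random leaf:
\begin{equation}\label{eq:value}
\E\sum\nolimits_iq_{\omega,i}\Big(\sqrt{V_\omega^i}-c_i\sqrt{\tau_\omega}\Big).
\end{equation}
The profile $c$ is \emph{admissible} if no plan has positive value. One may read $q_\nu$ as a belief about the expert with which the learner will finally be compared. Such martingales of beliefs, and their link with concavity, come from repeated games with incomplete information \cite{AM95}.

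\begin{lemma}\label{lem:dual}
A profile is admissible if and only if it has a certificate.
\end{lemma}

\begin{proof}
Let $U$ be a certificate. By concavity and (C4), the expectation of $U$ does not increase along a plan. By (C2) and (C1), the value is then at most $U(0,0,q_{\rm root})\le0$.

Conversely, let $c$ be admissible, and define
\[
U(s,\sigma,q)=\sup\ \E\sum\nolimits_iq_{\omega,i}\Big(\sqrt{\sigma_i^2+V_\omega^i}-c_i\sqrt{s+\tau_\omega}\Big),
\]
with the supremum over all plans whose root carries $q$. Since $\E q_\omega=q$, admissibility gives $U\le\ip q\sigma$. So $U$ is finite and $U(0,0,q)\le0$. The identity $\E q_\omega=q$ also gives (C3). Joining two plans under a new root of duration zero shows concavity. A single node of duration zero gives (C2), and adding $d$ to the duration of the root gives (C4).\qed
\end{proof}

Next we turn a plan of positive value into an adversary. The adversary punishes the learner whenever it does not sample according to the plan. While the learner does so, the adversary hides a small advantage in one expert.

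\begin{lemma}\label{lem:lower}
Assume (\ref{eq:K}), and let $c$ be not admissible. Then for every learner there is an adaptive adversary such that, almost surely, $\limsup_TR_T^i/\Gamma_T>c_i$ for some $i$.
\end{lemma}

\begin{proof}
Fix a plan of value $v>0$. After scaling the durations, we may assume $\tau_\omega\le1$ for all leaves. Let $V^*=\max_{\omega,i}V_\omega^i>0$. A \emph{target} is a pair $(\omega,i)$ with $q_{\omega,i}>0$. Then $q_{\nu,i}>0$ along the whole path to $\omega$. The number $n_0$ of targets is finite.

We will choose constants $\kappa\in(0,1)$, $\gamma>0$ and $M\ge4$, in this order. Call $S_t/4=\sum_{r\le t}b_r^2$ the \emph{clock}. For each sufficiently large $k$, put
\[
N=M^k,\qquad\rho=\rho_k=\sqrt{2N\ln k},
\]
and start \emph{epoch} $k$ as soon as the clock has reached $3N/M$. Outside the epochs all losses are zero. By (\ref{eq:K}), $b_t=o(\sqrt{N/\ln k})$ uniformly over the rounds that start before clock time $3N$. All $o(\cdot)$ terms below refer to $k\to\infty$ and are uniform in the history.

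\emph{The adversary.} At the start of an epoch, the adversary draws a target $(\omega,i)$ uniformly and sets a vector $Y$ and a number $D$ to zero. It then walks down the plan from the root. It stays at node $\nu$ until the clock has advanced by at least $Nd_\nu$. The losses are $\ell_t^j=b_t(1-\chi_t^j)$, with signs $\chi_t^j\in\{-1,1\}$ chosen as follows.
\begin{itemize}
\item The round is \emph{deviant} if $\|\pi_t-q_\nu\|_1>\gamma$. Then $\chi_t^j=1$ exactly when $q_{\nu,j}>\pi_t^j$. The adversary adds $b_t(\chi_t^j-\ip{\pi_t}{\chi_t})$ to each $Y^j$, and adds $b_t$ to $D$.
\item Otherwise the round is \emph{compliant}. The signs are independent and fair, except that $\chi_t^i$ has mean $(1-q_{\nu,i})z_t$.
\end{itemize}
Here $z_t$ is defined for both kinds of rounds by
\[
z_t=\frac{\kappa\rho\,b_t}{Nq_{\nu,i}\sqrt{V_\omega^i}}
\]
if $\nu$ is on the path to $\omega$ and $V_\omega^i>0$, and by $z_t=0$ otherwise. Note that $z_t=o(1)$.

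Let $v(\nu)$ be the expectation (\ref{eq:value}) conditioned on passing through $\nu$. On leaving an inner node, the adversary moves to a child $\nu'$ that maximizes $\ip{q_{\nu'}}Y+\rho\,v(\nu')$, with a fixed rule for ties. If $\gamma D$ ever reaches $\rho\sqrt{V^*}$, the epoch is \emph{cut short}: the walk is completed by the same rule, but no further rounds are played. An epoch takes clock time at most $N+o(N)$, so it ends before the next one starts.

\emph{Choice of $\kappa$ and $\gamma$.} The clock time spent at $\nu$ is at most $Nd_\nu+o(N)$. It is at least $Nd_\nu$ unless the epoch is cut short. Hence there is a constant $C$, depending only on the plan, such that for large $k$ the sums over the epoch satisfy
\begin{equation}\label{eq:kl}
\sum b_tz_t\le C\rho,\qquad
\frac12\sum z_t^2\big(q_{\nu,i}(1-q_{\nu,i})+\gamma\big)\le(\kappa^2+C\gamma+o(1))\ln k .
\end{equation}
If the walk reaches $\omega$ and is not cut short, then also
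\begin{equation}\label{eq:drift}
\sum b_tz_t(1-q_{\nu,i})\ge\kappa\rho\sqrt{V_\omega^i}.
\end{equation}
Choose $\kappa$ with $(1-\kappa)\sqrt{V^*}\le v/8$. Then choose $\gamma$ with $C\gamma\le v/8$ and $\kappa^2+C\gamma<1$.

\emph{Some target is always good.} The quantity $\ip{q_\nu}Y+\rho\,v(\nu)-\gamma D$ starts at $\rho v$. It does not decrease in a deviant round, because $\ip{q_\nu-\pi_t}{\chi_t}>\gamma$. It does not decrease at a move, because $q_\nu$ and $v(\nu)$ are averages over the children. At the final leaf, this quantity is a $q_\omega$-average over the experts. So for at least one target $(\omega,i)$, the following event $\mathcal E_{\omega,i}$ occurs: the walk ends at $\omega$, and
\begin{equation}\label{eq:good}
Y^i+\rho\sqrt{V_\omega^i}-\gamma D\ge\rho\,(c_i\sqrt{\tau_\omega}+v).
\end{equation}
The walk, $Y$, $D$, and these events are functions of the learner's view.

\emph{Change of measure.} Condition on the history before the epoch. Let $P$ be the law of the epoch when the target $(\omega,i)$ is drawn. Define a law $Q$ by changing the compliant rounds only: first $I_t$ is drawn from $\pi_t$, and then $\chi_t^i$ has mean $0$ if $I_t=i$ and mean $z_t$ otherwise. Under $Q$, every sign observed in a compliant round is fair. So the law of the view under $Q$ is the same for all targets, and therefore
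\begin{equation}\label{eq:cover}
\sum\nolimits_{(\omega,i)}Q(\mathcal E_{\omega,i})\ge1 .
\end{equation}

Under $Q$, the conditional means of the increments of $R^i$ in the epoch sum to $Y^i+X$, where $X=\sum_{\rm compliant}b_tz_t(1-\pi_t^i)$. On $\mathcal E_{\omega,i}$ we have
\[
X\ge\rho\sqrt{V_\omega^i}-\rho v/4-\gamma D .
\]
If the epoch is cut short, this holds because $X\ge0$. Otherwise it follows from (\ref{eq:kl}) and (\ref{eq:drift}), since $\pi_t^i\le q_{\nu,i}+\gamma$ in compliant rounds and $\sum_{\rm deviant}b_tz_t\le\gamma D$ for large $k$. The regret to $i$ in the epoch differs from $Y^i+X$ by a martingale of variance $O(N)=o(\rho^2)$. Call the epoch \emph{successful} if the walk ends at the drawn leaf $\omega$ and the regret to $i$ in the epoch is at least $\rho(c_i\sqrt{\tau_\omega}+v/2)$. By (\ref{eq:good}) and Chebyshev's inequality, $Q(\mbox{success})\ge Q(\mathcal E_{\omega,i})-o(1)$.

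The relative entropy between two signs with means $u,u'=o(1)$ is $(\frac12+o(1))(u-u')^2$. In a compliant round, the increment of $\ln(dQ/dP)$ thus has conditional $Q$-mean
\begin{align*}
&(\tfrac12+o(1))\,z_t^2\big(\pi_t^i(1-q_{\nu,i})^2+(1-\pi_t^i)q_{\nu,i}^2\big)\\
&\qquad\le(\tfrac12+o(1))\,z_t^2\big(q_{\nu,i}(1-q_{\nu,i})+\gamma\big).
\end{align*}
Its conditional variance is $O(z_t^2)$, and $\sum z_t^2=O(\ln k)$. By (\ref{eq:kl}) and Chebyshev's inequality, $dQ/dP\le k$ with $Q$-probability $1-o(1)$. Hence $P(\mbox{success})\ge(Q(\mathcal E_{\omega,i})-o(1))/k$.

Now average over the target and use (\ref{eq:cover}). For large $k$, epoch $k$ is successful with conditional probability at least $1/(2n_0k)$. By L\'evy's conditional Borel--Cantelli lemma, almost surely infinitely many epochs are successful.

\emph{The earlier epochs.} Let $j$ be one of the finitely many experts in the plan. Under the true law, the conditional means of the increments of $R^j$ in epoch $k$ sum to at least $-2D-\sum b_tz_t$. Moreover $D\le\rho\sqrt{V^*}/\gamma+o(\rho)$. The increments lie in intervals of length $4b_t$, and $\sum b_t^2\le2N$. By the Azuma--Hoeffding inequality, the martingale part is below $-4\rho$ with probability at most $k^{-2}$. So almost surely, the regret to $j$ in epoch $k$ is at least $-C'\rho_k$ for all large $k$, where $C'$ does not depend on $M$.

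We have $\sum_{k'<k}\rho_{k'}\le\rho_k/(\sqrt M-1)$. At the end $T$ of a successful epoch with target $(\omega,i)$, it follows that almost surely, as $k\to\infty$,
\begin{align*}
R_T^i&\ge\rho\Big(c_i\sqrt{\tau_\omega}+\frac v2-\frac{C'}{\sqrt M-1}-o(1)\Big),\\
\Gamma_T&\le\rho\Big(\sqrt{\tau_\omega}+\sqrt{3/M}+o(1)\Big),
\end{align*}
where the first error term now depends on the path. If $M$ is large enough, then $R_T^i/\Gamma_T\ge c_i+v/8$ at the end of all late successful epochs. One of the finitely many targets occurs in infinitely many of them.\qed
\end{proof}

\begin{theorem}\label{th:lil}
{\upshape[Law of the iterated logarithm]}
Assume (\ref{eq:K}). A profile is attainable if and only if it is admissible, and then it is attained by \FCL.
\end{theorem}

\begin{proof}
If a plan has positive value for $c$, it also has positive value for $(1+\theta)c$ with small $\theta>0$. Then $c$ is not attainable, by Lemma~\ref{lem:lower}.

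Let $c$ be admissible. Run \FCL\ with the certificate of Lemma~\ref{lem:dual} and $\Lambda(x)=800\eps^{-3}+(1+\eps)\ln(1+\ln x)$. Then $\delta(T_0)\to0$ as $T_0\to\infty$. Since $\sqrt{S_T}\le A_T=O(S_T)$, we have $L_T\sim(1+6\eps)(1+\eps)\ln\ln S_T$. Also $L_T\max_{t\le T}B_t^2=o(S_T)$ by (\ref{eq:K}). Theorem~\ref{th:main} shows that almost surely, for each of the countably many experts,
\[
\limsup_TR_T^i/\Gamma_T\le\big(c_i+3\eps(1+c_i)\big)\sqrt{(1+6\eps)(1+\eps)} .
\]
Applying (\ref{eq:static}) to distributions on two experts gives $c_ic_j\ge1$ for $i\ne j$. Hence $\inf_ic_i>0$, and for small $\eps$ the right side is at most $(1+\theta)c_i$ for all $i$.\qed
\end{proof}

The simple condition (\ref{eq:static}) describes admissibility up to a factor $\sqrt2$. In the most familiar cases it does so exactly.

\begin{proposition}\label{prop:explicit}
\begin{itemize}
\item[(i)] If $c$ is admissible, it satisfies (\ref{eq:static}). If $c$ satisfies (\ref{eq:static}), then $\sqrt2\,c$ is admissible.
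\item[(ii)] A constant profile on $n$ experts is admissible if and only if its value is at least $\sqrt{n-1}$.
\item[(iii)] A profile on two experts is admissible if and only if $c_1c_2\ge1$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $f(u)=\sqrt{u(1-u)}$.

(i) The first claim follows from Lemma~\ref{lem:dual}. For the second, fix a plan with $\E\sqrt{\tau_\omega}>0$, and let $\bar q=\E[q_\omega\sqrt{\tau_\omega}]/\E\sqrt{\tau_\omega}$. The expectation of the function $U_i$ of Proposition~\ref{prop:cert} does not increase along the plan. So for every $\lambda_i>0$,
\[
\E\big[q_{\omega,i}\sqrt{V_\omega^i}\big]\le\Big(\frac{\bar q_i}{2\lambda_i}+\lambda_i(1-\bar q_i)\Big)\E\sqrt{\tau_\omega}.
\]
This is an inequality of Lenglart's type \cite{Len77}. The infimum over $\lambda_i$ is $\sqrt2f(\bar q_i)\,\E\sqrt{\tau_\omega}$. Sum over $i$ and apply (\ref{eq:static}) to $\bar q$.

(ii) and (iii). Necessity follows from (\ref{eq:static}). For sufficiency we may assume $c_i\equiv\sqrt{n-1}$ or $c_1c_2=1$, respectively. In both cases $p_i^*=1/(1+c_i^2)$ is a distribution. Let $g(u)=\int_0^u\sqrt{y/(1-y)}\,dy$ and
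\[
K_+(p)=\sum\nolimits_ig(p_i)+\ip pc,\qquad K_-(p)=\sum\nolimits_i(g+2f)(p_i)-\ip pc .
\]
The function $K_+$ is convex. Its partial derivatives at $p^*$ are $c_i+1/c_i$, which do not depend on $i$. Since $(g+2f)'=\sqrt\phi$, the function $K_-$ is concave with gradient zero at $p^*$. Also $f(p_i^*)=p_i^*c_i$, so both functions have the same value $K^*$ at $p^*$. Hence $K_-\le K^*\le K_+$ on $\Delta$.

Fix a plan. If its root is a point mass, its value is at most zero. Otherwise we may assume, by continuity, that the root has positive duration. Along a path, let $q(x)$ be the distribution in force at time $x\in[0,\tau_\omega]$. Put $V_i(x)=\int_0^x\phi(q_i)$ and $\bar q(x)=\frac1x\int_0^xq$. The conditional mean of $q_\omega$ given a node $\nu$ is $q_\nu$. So the value of the plan equals the expectation of
\begin{equation}\label{eq:path}
\int_0^{\tau_\omega}\sum\nolimits_iq_i(x)\,d\big(\sqrt{V_i(x)}-c_i\sqrt x\big).
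\end{equation}
We show that (\ref{eq:path}) is at most zero on every path. Only experts in the support of the root matter, and for them $0<\bar q_i<1$. If $q_i(x)>0$, then $q_i$ was positive at all earlier times, and Jensen's inequality gives $V_i(x)\ge x\phi(\bar q_i(x))$. Using $q=\bar q+x\bar q\,'$ and $(1-u)g'(u)=f(u)$, we bound the integrand with respect to $dx$ by
\begin{align*}
\frac{\sum_i(1-q_i)g'(\bar q_i)-\ip qc}{2\sqrt x}
&=\frac{K_-(\bar q)-K_+(\bar q)}{4\sqrt x}-\frac{\sqrt x}2\,\frac d{dx}K_+(\bar q)\\
&\le\frac12\,\frac d{dx}\Big[\sqrt x\,\big(K^*-K_+(\bar q)\big)\Big].
\end{align*}
Thus (\ref{eq:path}) is at most $\frac12\sqrt{\tau_\omega}\,\big(K^*-K_+(\bar q(\tau_\omega))\big)\le0$.\qed
\end{proof}

\begin{corollary}\label{cor:exact}
\begin{itemize}
\item[(i)] For $n\ge2$ experts and losses in $[0,1]$,
\[
\inf_{\rm learner}\ \sup_{\rm adversary}\ \operatorname*{ess\,sup}\ \limsup_{T\to\infty}\frac{\max_iR_T^i}{\sqrt{T\ln\ln T}}=\sqrt{\frac{n-1}2}.
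\]
\item[(ii)] Assume (\ref{eq:K}). Some multiple of a positive profile $c$ is attainable if and only if $\sum_i1/c_i<\infty$.
\item[(iii)] If $B_t=o(\sqrt{t/\ln\ln t})$, then \FCL\ can be tuned so that almost surely $\limsup_TR_T^i/T\le0$ for all $i$. If $\liminf_tB_t/\sqrt{t/\ln\ln t}>0$, then no learner guarantees this, even for two experts.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) combines Theorem~\ref{th:lil} with Proposition~\ref{prop:explicit}(ii). In (ii), necessity follows from (\ref{eq:psi}). Sufficiency follows from Proposition~\ref{prop:cert} with $\lambda_i=1/c_i$, since $\inf_ic_i>0$.

For the first half of (iii), replace $B_t$ by $\max\{B_t,1\}$. Then $S_T\to\infty$, $S_T=o(T^2/\ln\ln T)$, and $A_T=O(T^2)$, so Corollary~\ref{cor:rates}(ii) applies. For the second half, the adversary may restrict itself to bounds that equal $\theta\sqrt{t/\ln\ln t}$ for large $t$, with some $\theta>0$. These satisfy (\ref{eq:K}) and give $\Gamma_T\sim\theta T/2$. Apply Lemma~\ref{lem:lower} to the inadmissible profile $c_i\equiv\frac12$.\qed
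\end{proof}

By (ii), every attainable profile has the form $c_i=C/w^i$ for some prior $w$ and constant $C$. For the almost sure regret, this gives a lower bound that is tight in both the prior and the time.

\section{Reactive environments and universal learning}\label{sec:reactive}

In a reactive environment, an expert may need to be followed for a while before its quality shows \cite{FM03}. Poland and Hutter \cite{PH05} therefore let the expert chosen in master round $t$ play for $B_t$ basic steps, each with a loss in $[0,1]$. We use their construction with \FCL\ as the master. As in their paper, $\ell_t^i$ is the loss that expert $i$ would suffer in block $t$, starting from the actual history. Let $\tilde R^i_{\tilde T}$ be the resulting regret after $\tilde T$ basic steps.

\begin{corollary}\label{cor:reactive}
Let $1=B_1\le B_2\le\ldots$ be integers, and tune \FCL\ as in Corollary~\ref{cor:rates}(ii). Let $B(\tilde T)$ be the length of the block containing step $\tilde T$. For each $i$, with probability at least $1-\delta$,
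\[
\tilde R^i_{\tilde T}\le O\Big(\frac1{w^i}\sqrt{\tilde T\,B(\tilde T)\big(\ln\tfrac1\delta+\ln\ln(16\tilde T)\big)}\Big)\qquad\mbox{for all }\tilde T\ge1 .
\]
\end{corollary}

\begin{proof}
If $T$ blocks are complete, then $A_T\le\tilde T$ and $S_T\le\tilde TB(\tilde T)$. An unfinished block adds at most $\min\{\tilde T,B(\tilde T)\}\le\sqrt{\tilde TB(\tilde T)}$.\qed
\end{proof}

For the schedule $B_t=\lfloor t^{1/16}\rfloor$ of \cite{PH05}, the regret is of order $\tilde T^{9/17}\sqrt{\ln\ln\tilde T}$ instead of $\tilde T^{9/10}$. For $B_t=\lceil\ln(t+1)\rceil$, the blocks still become arbitrarily long, and the average regret is at most $\tilde T^{-1/2}$ up to logarithms. The best rate stated in \cite{PH05} is $\tilde T^{-1/3+\eps}$. The corollary applies in particular to the universal class of that paper, where an expert with a prefix-free program of length $l$ has weight $2^{-l}$. The rates then hold against every computable expert, with a factor $2^l$.

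\section{Discussion}\label{sec:disc}

\para{Why plans are needed.}
Proposition~\ref{prop:explicit} might suggest that (\ref{eq:static}) always implies admissibility. This fails for three experts. Let $q=(\frac12,\frac14,\frac14)$, $\lambda_i=\phi(q_i)^{-1/2}$, and $c_i=\frac1{2\lambda_i}+\frac12\sum_{j\ne i}\lambda_j$. Then (\ref{eq:static}) holds by the inequality of arithmetic and geometric means, with equality at $q$. Take a root $q$ of duration 1 with two children. One carries a fully supported $q'$ and has duration $d$, and the other has duration 0. The value is zero at $d=0$, and its derivative there is a positive multiple of $\sum_i(1-q_i')\lambda_i-\ip{q'}c$. This tends to $\frac1{\sqrt3}-\frac12>0$ as $q'\to(1,0,0)$. So $c$ is not admissible.

\para{Limits of the results.}
The leading constants are optimal only asymptotically. The numerical constants in the finite time bounds are large, and we have not tried to reduce them. Unlike the algorithm of \cite{PH05}, \FCL\ takes the desired confidence as an input, through $\Lambda$. The optimal certificate is a supremum over plans, and we claim no efficient way to evaluate it. For computation one can use the explicit certificate of Proposition~\ref{prop:cert}. With $\lambda_i=(2n-2)^{-1/2}$, it loses a factor $\sqrt2$ for $n$ equally weighted experts.

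\para{Open questions.}
Our lower bound uses adaptivity in an essential way, and we do not know the exact constants against oblivious adversaries. We have also not shown that the factor $1+\theta$ in the definition of attainability can be removed.

\end{document}
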